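# The Cost of Revising Priorities in Multi-Objective Multi-Agent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-objective algorithm of Blondin and Hale, $n$ agents average their priorities with a gain $c$ and use the current priorities as the weights of a distributed gradient method. Since the two updates are interlaced, agents can revise their priorities while the algorithm runs. We ask how much weight an objective can lose when $m$ agents keep doing so, with all priorities staying within a constant factor of $1/n$. For $1/(2n)\le c\le 1/4$, the long-run weight in the worst case is $\exp(-\widetilde\Theta(\min\{n,\,m\sqrt{cn}\}))$. The guarantee holds for arbitrary revisions on every connected graph of maximum degree at most $1/(2c)$. It is matched on a path, up to logarithmic factors in the exponent, by small oscillations of mean zero. In particular, a single agent can reduce another's weight to $e^{-\Omega(\sqrt n)}$ when $c$ is constant, whereas the gain $c=1/(2n)$ limits the loss to a quasi-polynomial factor.

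## I. INTRODUCTION

Teams of agents often have to balance objectives of different importance. Blondin and Hale [1], [2] proposed an algorithm in which every agent assigns a priority to every objective. Agents average these priorities with their neighbors and, at the same time, use them to weight their neighbors' decision variables. The priorities converge to their mean $\overline w$. So does the vector $\phi(k)$ of weights that the network actually gives to the gradients at time $k$. The team therefore approaches the Pareto point selected by $\overline w$.

One reason given in [1] for interlacing the two updates is that agents can then go on modifying their priorities. The analysis of this feature was left for future work. One might expect it to be harmless as long as all priorities remain moderate. For example, if a single agent insists on a fixed vector whose entries are within one percent of $1/n$, then the network adopts that vector and no objective loses more than one percent of its weight.

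In this paper, we show that an agent who keeps changing its vector can do much more, and we determine how much more. We let $m$ agents choose their priorities freely within a constant factor of $1/n$, while the others average with gain $c$. The exponent of the worst loss turns out to be $m\sqrt{cn}$, until this quantity reaches $n$. Informally, an edge has weight $c$ in the priority update and about $1/n$ in the decision update. In a given time, a priority therefore diffuses $\sqrt{cn}$ times as far as a decision.

The vectors $\phi(k)$ form an absolute probability sequence. Uniform positivity of such sequences is characterized in [5], and a lower bound on them is an input to the rates in [4]. The general lower bounds we know are exponentially small in $n$ on graphs of large diameter, as are those behind [1]–[3]. Better estimates for time-varying matrices require Perron vectors that change by less than the spectral gap at each step [6], or non-decreasing invariant measures [7]. Neither condition holds here. Our bound instead uses the fact that most rows of the weight matrix are themselves produced by averaging.

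It is known that time dependence can create a drift. Two alternating kernels on a path can have nearly uniform invariant measures while their product does not [8], and traveling or asymmetric potentials transport mass in Brownian motors [9], [10]. Our example uses this mechanism. In those works the coefficients are prescribed at every site, whereas here only $m$ agents act. Our model also differs from attacks that corrupt the decision update [11] or the gradients [12], since every agent executes the decision update correctly.

The main contribution is the lower bound on long-run weights in Theorem 1, together with the matching example in Theorem 3. The proof of Theorem 1 draws on Moser's use of small powers of positive solutions [13], Agmon's exponential weights [14], and the entropy method of [15]. The step that makes these tools apply is to build the test function from the time averages of the solution itself.

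Section II collects facts about graphs, and Section III states the model. Section IV proves the lower bound. Section V relates the weights to the optimization result. Section VI constructs the worst case, and Section VII concludes.

## II. GRAPHS AND AGENT INTERACTIONS

Agents communicate over a connected undirected graph $G=([n],E)$ with $n\ge2$, maximum degree $\Delta_{max}$ and Laplacian $L$. We write $i\sim j$ for neighbors and $t_+=\max\{t,0\}$. For $g\in\mathbb R^n$, let
$$\mathcal E(g)=g^TLg=\sum_{\{i,j\}\in E}(g_i-g_j)^2 .$$
The Cauchy–Schwarz inequality along a path gives
$$\max g-\min g\le\sqrt{n\,\mathcal E(g)}.\tag{1}$$
For every positive vector $U$ we also have the ground-state inequality
$$\sum_i\frac{(LU)_i}{U_i}\,g_i^2\le\mathcal E(g),\tag{2}$$
obtained by summing $(U_i-U_j)(g_i^2/U_i-g_j^2/U_j)\le(g_i-g_j)^2$ over the edges.

## III. MULTI-AGENT MODEL WITH REVISED PRIORITIES

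### A. Update Law

Agent $i$ holds an objective $f_i$, a decision vector $x^i(k)$, and a priority vector $w^i(k)$ whose entries sum to one. The agents in a set $S$ of size $m\ge1$ are *revising*: they choose their priority vectors at every iteration, possibly in collusion. The others use the update of [1],
$$w^i(k+1)=\sum_lP_{il}\,w^l(k),\qquad i\notin S,\qquad P=I-cL.\tag{3}$$
All agents use the decision update of [1],
$$x^i(k+1)=\sum_ja_{ij}(k)x^j(k)-\alpha\nabla f_i(x^i(k)).\tag{4}$$
Here $a_{ij}(k)=w^i_j(k)$ for $j\sim i$, $a_{ii}(k)=1-\sum_{j\sim i}w^i_j(k)$, and the other entries of the matrix $A(k)$ are zero.

**Assumption 1.** Each $f_i$ is convex and continuously differentiable, with $\|\nabla f_i\|\le L_1$. $\triangle$

**Assumption 2.** The gain satisfies $0<c\le1/(2\Delta_{max})$, and for some $\kappa>1$,
$$\frac1{\kappa n}\le w^i_j(k)\le\frac\kappa n\qquad\text{for all }i,j,k.\qquad\triangle$$

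The bounds on priorities only need to be checked at $k=0$ and on $S$, because (3) preserves them. The range for $c$ is half of that in [1], and it makes $P$ positive semidefinite. Both assumptions are in force throughout. The letter $C$ denotes positive constants that depend only on $\kappa$.

### B. Problem Formulation

Let $\Phi(k,s)=A(k)A(k-1)\cdots A(s)$.

**Lemma 1.** There are stochastic row vectors $\phi(s)$, and constants $B_0$ and $\rho_0<1$ depending only on $n$ and $\kappa$, such that $|[\Phi(k,s)]_{ij}-\phi_j(s)|\le B_0\rho_0^{k-s}$. Moreover,
$$\phi(s)=\phi(s+1)A(s),\qquad \phi_j(s)\ge(\kappa n)^{-(n-1)}.\tag{5}$$

*Proof.* For the convergence see [3] or [4, Theorem 1]. The identity follows from $\Phi(k,s)=\Phi(k,s+1)A(s)$. The last bound holds for every entry of $\Phi(s+n-2,s)$, and hence for $\phi(s)$. ∎

The *long-run weight* of objective $j$ is
$$\underline\phi_j=\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\phi_j(k).$$
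Section V explains its role in the optimization.

**Problem 1.** Estimate $\Lambda(n,m,c)$, the supremum of $\max_j\log(1/\underline\phi_j)$ over all graphs, sets $S$ of size $m$, and priority sequences that satisfy (3) and Assumption 2. $\diamond$

## IV. ANALYSIS OF THE PRIORITY UPDATE AND THE TRANSITION MATRIX

We measure the drift of the priorities and the disagreement between neighbors by
$$\sigma_i=\limsup_{k\to\infty}n\|w^i(k+1)-w^i(k)\|_\infty,\qquad \xi_{ij}=\limsup_{k\to\infty}n\|w^i(k)-w^j(k)\|_\infty .$$
Both are at most $\kappa$. We combine them into
$$V_i=n\sigma_i+\sum_{j\sim i}(\sigma_j+\xi_{ij}^2)\le Cn .$$
We first bound $V$ away from $S$, and then show that $V$ controls how the weights vary across the graph.

### A. Regularity of the priority update

Let $X_t$ be the Markov chain with transition matrix $P$, and let $\tau\ge0$ be the time at which it first visits $S$. Let $\nu_i(t,a)$ be the probability that $\tau=t$ and $X_\tau=a$ when $X_0=i$. Iterating (3) gives, as $k\to\infty$,
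$$w^i(k)=\sum_{t=0}^k\sum_{a\in S}\nu_i(t,a)\,w^a(k-t)+o(1).\tag{6}$$
Put $N=n^2/c$ and $\ell=\lceil2\log N\rceil$.

**Lemma 2.** For $i\notin S$, we have $\mathbb E_i\tau\le N$ and $\sigma_i\le C\ell^2\,\mathbb E_i[1/\tau]$.

*Proof.* The vector $g_i=\mathbb E_i\tau$ vanishes on $S$ and satisfies $c(Lg)_i=1$ elsewhere. Thus $c\,\mathcal E(g)=\sum_ig_i\le n\max g$, and (1) gives $\max g\le N$.

By (6),
$$\sigma_i\le\kappa\sum_{a\in S}\sum_{t\ge0}|\nu_i(t+1,a)-\nu_i(t,a)|.\tag{7}$$
Fix $i$ and $a$, and write $\nu(t)=\nu_i(t,a)$. Let $Q$ be the restriction of $P$ to the complement of $S$, and let $p=(P_{la})_{l\notin S}$. For $t\ge1$, the spectral theorem gives
$$\nu(t)=e_i^TQ^{t-1}p=\sum_r\omega_r\lambda_r^{t-1},\qquad 0\le\lambda_r\le1,\quad\sum_r|\omega_r|\le\|p\|_2\le1.$$
This formula extends $\nu$ to real $s>1$. Its derivative of order $b$ is at most $(b/(e(s-1)))^b$ in absolute value.

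Consider a block $T\le t<2T$ with $T\in\{6\ell,12\ell,24\ell,\dots\}$ and $T\le N^2$. Let $\delta=\lfloor T/(6\ell)\rfloor\ge T/(12\ell)$. Interpolate $\nu$ by a polynomial at the nodes $t+l\delta$, $|l|\le\ell$, and evaluate at $t+1$. With $\vartheta=1/\delta\le1$, the Lagrange coefficients for $l\ne0$ satisfy
$$|\pi_l|=\frac{\vartheta\,|l+\vartheta|\prod_{1\le r\le\ell,\ r\ne|l|}(r^2-\vartheta^2)}{(\ell+l)!\,(\ell-l)!}\le\frac{\vartheta(|l|+1)}{l^2}\le\frac2\delta .$$
On the interval spanned by the nodes we have $s-1\ge T/2$, so $|\nu^{(2\ell+1)}|\le(e\delta)^{-(2\ell+1)}$ there. The node polynomial at $t+1$ is at most $\delta^{2\ell+1}(\ell!)^2$ in absolute value. The interpolation error is therefore at most $e^{-2\ell}$. Since the coefficients sum to one,
$$|\nu(t+1)-\nu(t)|\le\frac2\delta\sum_{0<|l|\le\ell}\big(\nu(t+l\delta)+\nu(t)\big)+e^{-2\ell}.$$
The sum over the block is thus at most
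$$C\ell^2\sum_{T/2\le t\le3T}\frac{\nu(t)}t+Te^{-2\ell}.$$

Each $t$ lies in at most three of the intervals $[T/2,3T]$. Summing over the blocks and over $a$ gives at most $C\ell^2\mathbb E_i[1/\tau]+2/N$. In the double sum of (7), the terms with $t<6\ell$ contribute at most $12\ell\,\mathbb E_i[1/\tau]$. Those with $t>N^2$ contribute at most $2/N$, by Markov's inequality. Finally, $1/N\le\mathbb E_i[1/\tau]$ by Jensen's inequality. ∎

The next lemma is a Hardy inequality. It contains everything we need from (3).

**Lemma 3.** There is a number $H\le C(1+cn)\ell^3$ such that, for every $g$ vanishing on $S$,
$$\sum_iV_ig_i^2\le H\,\mathcal E(g).$$

*Proof.* First take $U_i=1+\mathbb E_i\sum_{t=1}^\tau1/t$. Then $1\le U_i\le C\ell$, and conditioning on the first step gives $c(LU)_i=\mathbb E_i[1/\tau]$ for $i\notin S$. Lemma 2 and (2) yield
$$\sum_in\sigma_ig_i^2\le C\,cn\,\ell^3\,\mathcal E(g).$$
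Since $g_i^2\le2g_j^2+2(g_i-g_j)^2$, we also have
$$\sum_i\sum_{j\sim i}\sigma_jg_i^2\le2\sum_jn\sigma_jg_j^2+4\kappa\,\mathcal E(g).$$

For the disagreement we use entropy, following the idea of [15]. Let $U_i$ now be one plus the Shannon entropy of $\nu_i$. A distribution on the nonnegative integers with mean at most $N$ has entropy at most $1+\log(N+1)$, and $X_\tau$ takes at most $n$ values. Hence $1\le U_i\le C\ell$.

For $i\notin S$, the distribution $\nu_i$ is a time shift of $\bar\nu=\sum_lP_{il}\nu_l$, so the two have the same entropy. Pinsker's inequality and $P_{ii}\ge c\deg(i)$ give
$$c(LU)_i=\sum_lP_{il}\,\mathrm{KL}(\nu_l\|\bar\nu)\ge\frac12\sum_lP_{il}\|\nu_l-\bar\nu\|_1^2\ge\frac c4\sum_{j\sim i}\|\nu_i-\nu_j\|_1^2 .$$
By (6), $\xi_{ij}\le\kappa\|\nu_i-\nu_j\|_1$. Therefore (2) gives $\sum_i\sum_{j\sim i}\xi_{ij}^2g_i^2\le C\ell\,\mathcal E(g)$. Adding the three estimates proves the lemma. ∎

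### B. An energy inequality for $\phi$

We begin with a scalar inequality.

**Lemma 4.** For $0<q\le1/4$, $0<\beta\le1$ and $z>0$,
$$q(z^{1/q}-1)-\beta(z-1)\ge\frac{(z-1)_+^2}{4q}+\frac\beta4(z-1)^2-4q(1-\beta)^2 .$$

*Proof.* Let $\Gamma(z)=q(z^{1/q}-1)-(z-1)$, so that $\Gamma(1)=0$ and $\Gamma'(z)=z^{1/q-1}-1$. For $z\ge1$, the left side is at least $\Gamma(z)\ge\frac12(1/q-1)(z-1)^2$, which suffices.

For $z<1$, we have $\Gamma(z)\ge\frac12(1-z)^2$. With $\rho=(1-\beta)/(1-\beta/2)\in[0,1)$, the left side equals
$$\tfrac\beta2\,\Gamma(z)+(1-\tfrac\beta2)\big(\Gamma(z)-\rho(1-z)\big).$$
Put $s=1-z^{1/q}\in(0,1)$. The binomial series gives $1-z\ge qs+\frac38qs^2$, so
$$\Gamma(z)-\rho(1-z)\ge q\big(\tfrac38(1-\rho)s^2-\rho s\big)\ge-2q\rho^2 .$$
The last step follows by minimizing over $s$ if $\rho\le1/2$, and from $\rho s\le2\rho^2$ otherwise. Finally, $(1-\beta/2)\rho^2\le2(1-\beta)^2$. ∎

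Fix an agent $j_0$ and a sequence $K_r\to\infty$ along which the lower limit defining $\underline\phi_{j_0}$ is attained. For a bounded sequence $u$, let $\langle u\rangle$ be the limit of $K_r^{-1}\sum_{k=1}^{K_r}u(k)$ along a fixed free ultrafilter. This average is linear, positive and invariant under time shifts. It satisfies $|\langle uv\rangle|\le\langle v\rangle\limsup|u|$ for $v\ge0$. Define
$$q=\frac1{10\kappa^2},\qquad h_i(k)=\frac{\phi_i(k+1)}{w^i_i(k)},\qquad Y_i=\langle h_i^q\rangle,\qquad b_i=\log Y_i .$$
By Lemma 1, the $h_i(k)$ are bounded above and bounded away from zero.

**Lemma 5.** Let $0<\lambda\le1/2$, and let $\psi$ be a positive vector with $|\log\psi_i-\log\psi_j|\le\lambda|b_i-b_j|$ for all $i,j$. Then
$$\mathcal E(\psi)\le C_1\lambda^2\sum_iV_i\psi_i^2,$$
where $C_1$ depends only on $\kappa$.

*Proof.* Write $\mathcal V=\sum_iV_i\psi_i^2$. Sums over $i\sim j$ in this proof run over ordered pairs.

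*Step 1: the recursion.* Put
$$M_{ij}(k)=n^2w^i_i(k)a_{ij}(k),\qquad r_i(k)=\sum_jM_{ij}(k)=n^2w^i_i(k),\qquad D_{ij}=M_{ji}-M_{ij}.$$
For $i\sim j$, we have $M_{ij}=(nw^i_i)(nw^i_j)\in[\kappa^{-2},\kappa^2]$. Up to terms that vanish as $k\to\infty$, the following bounds hold.

- For $i\sim j$, $|D_{ij}|\le2\kappa\xi_{ij}$, and $M_{ij}$ changes by at most $2\kappa\sigma_i$ in one step.
- The numbers $r_i$ and $M_{ii}$ change by at most $Cn\sigma_i$ in one step.

The identity in (5) reads
$$r_j(k-1)\,h_j(k-1)=\sum_iM_{ij}(k)\,h_i(k).\tag{8}$$
Write $y_i=h_i(k)^q$, $y'_i=h_i(k-1)^q$ and $z_{ij}=y_i/y'_j$, so that $\langle y_i\rangle=\langle y_i'\rangle=Y_i$. With $M$ and $D$ evaluated at time $k$, (8) becomes
$$\sum_iM_{ij}\big(z_{ij}^{1/q}-1\big)=r_j(k-1)-r_j(k)+\sum_iD_{ij}.\tag{9}$$

*Step 2: two averaged identities.* Define the time-independent numbers
$$\mu_j=\psi_j^2/Y_j,\qquad\mu_{ij}=\min\{\mu_i,\mu_j\},\qquad\beta_{ij}=\mu_{ij}/\mu_j .$$
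Note that $\langle\mu_jy'_j\rangle=\psi_j^2$. Multiplying (9) by $q\mu_jy_j'$, summing and averaging gives
$$\Big\langle\sum_{i,j}M_{ij}\mu_jy'_j\,q\big(z_{ij}^{1/q}-1\big)\Big\rangle=q\Big\langle\sum_{i\sim j}D_{ij}\mu_jy'_j\Big\rangle+O(\mathcal V).\tag{10}$$

Next, $\mu_jy'_j\beta_{ij}(z_{ij}-1)=\mu_{ij}(y_i-y'_j)$. By shift invariance, $\langle M_{ij}(k)y_i\rangle=\langle M_{ij}(k-1)y'_i\rangle$. Since $\mu_{ij}Y_i\le\psi_i^2$, replacing $M_{ij}(k-1)$ by $M_{ij}(k)$ in the weighted sum costs $O(\mathcal V)$ in total. The symmetry of $\mu_{ij}$ then gives
$$\Big\langle\sum_{i,j}M_{ij}\mu_jy'_j\,\beta_{ij}(z_{ij}-1)\Big\rangle=\Big\langle\sum_{i\sim j}D_{ij}\mu_{ij}y'_j\Big\rangle+O(\mathcal V).\tag{11}$$
Let $J$ be the left side of (10) minus the left side of (11).

*Step 3: upper bound on $J$.* From (10) and (11),
$$J=q\Big\langle\sum_{i\sim j}D_{ij}(1-\beta_{ij})\mu_jy'_j\Big\rangle-(1-q)\Big\langle\sum_{i\sim j}D_{ij}\mu_{ij}y'_j\Big\rangle+O(\mathcal V).$$
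The first term is at most
$$2\kappa q\sum_{i\sim j}\xi_{ij}(1-\beta_{ij})\psi_j^2\le q\kappa^2\sum_{i\sim j}(1-\beta_{ij})^2\psi_j^2+\mathcal V.$$
By antisymmetry of $D$, the sum in the second term equals $\frac12\sum_{i\sim j} D_{ij}\mu_{ij}(y'_j-y'_i)$. Another time shift replaces $y'_i$ by $y_i$, at a cost of at most $C\sum_{i\sim j}(\sigma_i+\sigma_j)\psi_i^2\le C\mathcal V$. The second term is therefore at most
$$\sum_{i\sim j}\kappa\xi_{ij}\beta_{ij}\big\langle\mu_jy'_j|z_{ij}-1|\big\rangle+C\mathcal V .$$
Using $\kappa\xi|z-1|\le(z-1)^2/(4\kappa^2)+\kappa^4\xi^2$, we obtain
$$J\le\sum_{i\sim j}\Big[q\kappa^2(1-\beta_{ij})^2\psi_j^2+\frac{\beta_{ij}}{4\kappa^2}\big\langle\mu_jy'_j(z_{ij}-1)^2\big\rangle\Big]+C\mathcal V.\tag{12}$$

*Step 4: lower bound on $J$.* Apply Lemma 4 to each term of $J$. The terms with $i=j$ are nonnegative because $\beta_{ii}=1$. Put $d_{ij}=(Y_i/Y_j-1)_+$. The Cauchy–Schwarz inequality gives
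$$\big\langle\mu_jy'_j(z_{ij}-1)_+^2\big\rangle\ge\mu_j\,\frac{\langle(y_i-y'_j)_+\rangle^2}{\langle y'_j\rangle}\ge\psi_j^2d_{ij}^2 .$$
Hence
$$J\ge\sum_{i\sim j}\Big[\frac{\psi_j^2d_{ij}^2}{4q\kappa^2}+\frac{\beta_{ij}}{4\kappa^2}\big\langle\mu_jy'_j(z_{ij}-1)^2\big\rangle-4q\kappa^2(1-\beta_{ij})^2\psi_j^2\Big].\tag{13}$$

*Step 5: conclusion.* Since $\lambda\le1/2$,
$$1-\beta_{ij}\le\big(\log(\mu_j/\mu_i)\big)_+\le2(b_i-b_j)_+\le2d_{ij}.$$
Comparing (12) with (13), and recalling that $q\kappa^2=1/10$, we find
$$\Big(\frac52-2\Big)\sum_{i\sim j}\psi_j^2d_{ij}^2\le C\mathcal V.$$
If $Y_i\ge Y_j$, then $|\psi_i-\psi_j|\le\psi_j((1+d_{ij})^\lambda-1)\le\lambda\psi_jd_{ij}$. Squaring and summing over the edges proves the lemma. ∎

### C. Lower bound for $\phi$

We now combine Lemmas 3 and 5 to show that every sufficiently long interval in the range of $b$ contains the value of $b$ at a revising agent.

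**Theorem 1.** For every connected graph, every set of $m\ge1$ revising agents, and every priority sequence satisfying (3) and Assumption 2,
$$\min_j\underline\phi_j\ \ge\ \exp\Big(-C\,m\sqrt{1+cn}\,\log^{5/2}(n/c)\Big).$$

*Proof.* Let $R=(\max b-\min b)/(2m+2)$. The values $b_a$, $a\in S$, cut $[\min b,\max b]$ into at most $m+1$ intervals. The midpoint $b_*$ of the longest one satisfies $|b_a-b_*|\ge R$ for all $a\in S$. Set
$$\lambda=\min\{1/2,(4C_1H)^{-1/2}\},\qquad\psi_i=e^{-\lambda|b_i-b_*|},\qquad\eta=e^{-\lambda R}.$$
The vector $g=(\psi-\eta)_+$ vanishes on $S$. It satisfies $\mathcal E(g)\le\mathcal E(\psi)$ and $\psi_i^2\le2g_i^2+2\eta^2$. Lemmas 5 and 3 give
$$\mathcal E(\psi)\le2C_1\lambda^2\Big(H\,\mathcal E(\psi)+\eta^2\sum_iV_i\Big)\le\tfrac12\mathcal E(\psi)+Cn^2\eta^2 .$$
Since $\psi\le\eta$ on $S$, (1) yields $\max\psi\le Cn^{3/2}\eta$.

For $i\sim j$, (8) gives $h_j(k-1)\ge h_i(k)/(\kappa^3n)$. By symmetry, $|b_i-b_j|\le\log(\kappa^3n)$. As $G$ is connected, some $b_i$ lies within this distance of $b_*$, and so $\max\psi\ge1/(\kappa^3n)$. It follows that $e^{\lambda R}\le Cn^{5/2}$, and therefore
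$$\max b-\min b\le Cm\lambda^{-1}\log n\le Cm\sqrt{1+cn}\;\ell^{5/2}.$$

At every time, some $\phi_i$ is at least $1/n$, so some $h_i$ is at least $1/\kappa$. Hence $\sum_iY_i\ge1/\kappa$ and $\max b\ge-\log(\kappa n)$. Finally, by Jensen's inequality,
$$\underline\phi_{j_0}=\langle\phi_{j_0}\rangle\ge\frac{\langle h_{j_0}\rangle}{\kappa n}\ge\frac{e^{b_{j_0}/q}}{\kappa n}.$$
Since $\ell\le C\log(n/c)$ and $j_0$ was arbitrary, the theorem follows. ∎

Theorem 1 suggests how to choose the gain. The value $c=1/(2n)$ is admissible on every graph and gives the bound $\exp(-Cm\log^{5/2}n)$. For this value $P=(I+\overline A)/2$, where $\overline A=I-L/n$ is the decision matrix under equal priorities. The priority update then still has half the spectral gap of that decision update.

## V. PERFORMANCE OF THE GRADIENT UPDATE

This section confirms that $\phi$ weights the objectives that the agents minimize. The argument is the standard one of [3], with $\phi(k)$ in place of the uniform vector. Let $\hat x^i(K)=K^{-1}\sum_{k=1}^Kx^i(k)$, and let $B$ denote constants that depend only on $n$, $\kappa$ and $L_1$.

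**Theorem 2.** For every agent $i$ and every point $x$,
$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\sum_j\phi_j(k+1)\big(f_j(x^i(k))-f_j(x)\big)\le B\alpha.\tag{14}$$
If the priorities have period $T$, then $f=\sum_j\underline\phi_jf_j$ satisfies
$$\limsup_{K\to\infty}f(\hat x^i(K))\le f(x)+BT\alpha .$$

*Proof.* Let $\bar x(k)=\sum_j\phi_j(k)x^j(k)$. By (4) and (5),
$$\bar x(k+1)=\bar x(k)-\alpha\sum_j\phi_j(k+1)\nabla f_j(x^j(k)).$$
Unroll this recursion and (4), subtract, and apply the geometric bound of Lemma 1. This shows that $e(k)=\max_j\|x^j(k)-\bar x(k)\|$ satisfies $\limsup e(k)\le B\alpha$. Convexity and the gradient bound give
$$\begin{aligned}\|\bar x(k+1)-x\|^2\le{}&\|\bar x(k)-x\|^2+6\alpha L_1e(k)+\alpha^2L_1^2\\&-2\alpha\sum_j\phi_j(k+1)\big(f_j(x^i(k))-f_j(x)\big).\end{aligned}$$
Summing over $k$ proves (14).

In the periodic case $\phi$ also has period $T$, so the partial sums of $\phi_j(k+1)-\underline\phi_j$ are at most $T$ in absolute value. The increments of $f_j(x^i(k))$ are eventually at most $B\alpha$ in absolute value. Summation by parts therefore replaces $\phi_j(k+1)$ by $\underline\phi_j$ in (14), at a cost of $BT\alpha$. Convexity of $f$ completes the proof. ∎

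## VI. A WORST-CASE SCENARIO

In this section the revising agents announce a small wave of priorities that travels along a path. The other agents reproduce the wave almost exactly, and it carries the weight toward agent 1. This is a discrete form of the stochastic Stokes drift [9].

**Theorem 3.** There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $G$ be the path $1\sim2\sim\dots\sim n$, and let $0<c\le1/4$, $1\le m\le n$ and $0<\epsilon\le\epsilon_0$. Starting from equal priorities, some set of $m$ agents can revise its priorities so that:

*a)* $|nw^i_j(k)-1|\le\epsilon$ for all $i,j,k$, and each $w^i_j$ has time average $1/n$;

*b)* for all sufficiently large $k$,
$$\sum_j\phi_j(k)\,e^{\gamma_0j}\le C_0,\qquad\text{where }\gamma_0=\frac{\epsilon^3}{300}\min\Big\{1,\,m\sqrt{c/n}\Big\}.$$

*Proof.* All implied constants in this proof are absolute. Let $\theta_0=\frac\epsilon2\min\{1,m\sqrt{c/n}\}$. If $\theta_0<2\pi/n$, then $\gamma_0n\le1$ and constant priorities suffice. Otherwise let $\theta\in[\theta_0/2,\theta_0]$ be a multiple of $2\pi/n$, and put $\gamma=\epsilon^2\theta/72\ge\gamma_0$.

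*Step 1: the revisions.* Let $d=\lceil n/m\rceil\le2n/m$, and let $S$ be any set of $m$ agents containing all agents of the form $1,1+d,1+2d,\dots$ For $a\in S$ and $k\ge1$, set
$$w^a_j(k)=\frac{1+\epsilon\cos\chi_j(k)}n,\qquad\chi_j(k)=\theta j-\frac{\theta^2k}n .$$
These entries sum to one by the choice of $\theta$. The bound in *a)* is preserved by (3). By (6),
$$nw^i_j(k)=1+\epsilon\,\mathrm{Re}\big(\zeta_ie^{\mathrm i\chi_j(k)}\big)+o(1),\qquad\zeta_i=\mathbb E_i\,e^{\mathrm i\theta^2\tau/n},$$
which gives the time averages in *a)*.

Each component of $G-S$ has fewer than $d$ vertices. The first paragraph of the proof of Lemma 2, applied to one component, gives $\mathbb E_i\tau\le d^2/c$. Consequently
$$|\zeta_i-1|\le\frac{\theta^2d^2}{cn}\le\epsilon^2.$$
Fix $1<i<n$, and write $\chi=\chi_i(k)$ and $a_\pm=na_{i,i\pm1}(k)$. Since $\theta\le\epsilon$, for large $k$ we have
$$\frac{a_++a_-}2=1+\epsilon\cos\chi+O(\epsilon^3),\qquad a_+-a_-=-2\epsilon\theta\sin\chi+O(\epsilon^3\theta).\tag{15}$$

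*Step 2: a coordinate with constant drift.* Define
$$v(\chi)=\epsilon(\sin\chi-\cos\chi)+\epsilon^2\Big(\frac3{10}\cos2\chi-\frac9{10}\sin2\chi\Big).$$
Expanding in $\epsilon$ shows that
$$(1+\epsilon\cos\chi)\,v'+v-2\epsilon(1+v)\sin\chi=-\frac{\epsilon^2}2+O(\epsilon^3).\tag{16}$$
Let $u$ be the antiderivative of $v$ with mean zero, and set $Z_i(k)=i+u(\chi_i(k))/\theta$. Taylor's formula gives
$$\begin{aligned}Z_{i+1}(k)-2Z_i(k)+Z_{i-1}(k)&=\theta v'(\chi)+O(\epsilon\theta^3),\\ \tfrac12\big(Z_{i+1}(k)-Z_{i-1}(k)\big)&=1+v(\chi)+O(\epsilon\theta^2),\\ n\big(Z_i(k)-Z_i(k+1)\big)&=\theta v(\chi)+O(\epsilon\theta^3).\end{aligned}$$
Multiply these lines by $(a_++a_-)/2$, $a_+-a_-$ and $1$, respectively, and add them. By (15) and (16),
$$n\big([A(k)Z(k)]_i-Z_i(k+1)\big)=-\frac{\epsilon^2\theta}2+O(\epsilon^3\theta).$$
At $i=n$ the left side equals $-1+O(\epsilon)$. Thus, for small $\epsilon_0$ and large $k$,
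$$[A(k)Z(k)]_i-Z_i(k+1)\le-\frac{\epsilon^2\theta}{4n}=-\frac{18\gamma}n\qquad\text{for all }i\ge2.\tag{17}$$
For $j\sim i$ we have $a_{ij}(k)\le2/n$ and $|Z_j(k)-Z_i(k+1)|\le2$. Also $|Z_i(k)-Z_i(k+1)|\le1/n$. Hence, for every $i$,
$$\sum_ja_{ij}(k)\big(Z_j(k)-Z_i(k+1)\big)^2\le\frac{17}n.\tag{18}$$

*Step 3: concentration.* Let $\Theta(t)=e^{t_+}-1-t_+$ and $F_i(k)=\Theta(\gamma Z_i(k)-1)$. The function $\Theta$ has derivative $e^{t_+}-1$, and $\Theta''(t)\le e^{t_+}$ for $t\ne0$. Expand it at $t=\gamma Z_i(k+1)-1$ and use (17), (18) and $e^{2\gamma}\le2$:
$$\begin{aligned}[A(k)F(k)]_i&\le F_i(k+1)-\frac{18\gamma^2}n\big(e^{t_+}-1\big)+\frac{17\gamma^2}ne^{t_+}\\&\le\Big(1-\frac{\gamma^2}n\Big)F_i(k+1)+\frac{18\gamma^2}n .\end{aligned}$$
This also holds for $i=1$, where $t<0$ and the first-order term vanishes. Multiplying by $\phi_i(k+1)$, summing, and using (5) gives
$$\phi(k)F(k)\le\Big(1-\frac{\gamma^2}n\Big)\phi(k+1)F(k+1)+\frac{18\gamma^2}n .$$
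Since $F$ is bounded, iteration yields $\phi(k)F(k)\le18$. Finally, $\gamma|Z_j(k)-j|=O(\epsilon^3)$, so $e^{\gamma j}=O(1+F_j(k))$. This proves *b)*. ∎

Together with Theorem 1, this answers Problem 1 up to a logarithmic factor.

**Corollary 1.** For every fixed $\kappa>1$, all $1\le m\le n$ and all $1/(2n)\le c\le1/4$,
$$C^{-1}\min\{n,\,m\sqrt{cn}\}\le\Lambda(n,m,c)\le C\min\{n,\,m\sqrt{cn}\}\log^{5/2}n .$$

*Proof.* The upper bound follows from Theorem 1 and (5). For the lower bound, take $\epsilon=\min\{\epsilon_0,1-1/\kappa\}$ in Theorem 3. Then Assumption 2 holds and $\underline\phi_n\le C_0e^{-\gamma_0n}$, so $\Lambda\ge\gamma_0n-\log C_0$. The additive constant can be absorbed because $\Lambda\ge\log n\ge\log 2$. ∎

To see the effect on the final decision, take $m=1$, $c=1/4$ and $f_j(x)=\sqrt{1+(x-j)^2}$. The Pareto set is $[1,n]$, and equal priorities select its midpoint. We have $f_j(x)-f_j(0)\ge|x|-2j-1$. By Jensen's inequality and Theorem 3, $\sum_jj\,\phi_j(k)\le\gamma_0^{-1}\log C_0$ for large $k$. Applying (14) at the point $0$ gives
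$$\limsup_{K\to\infty}|\hat x^i(K)|\le O(\epsilon^{-3}\sqrt n)+B\alpha\qquad\text{for every }i.$$
For large $n$ and a sufficiently small step size, agent 1 thus moves the outcome from the middle of the Pareto set almost to its own end. Throughout, every priority in the network stays within a factor $1\pm\epsilon$ of $1/n$ and equals $1/n$ on average.

## VII. CONCLUSIONS

This paper determined how far revising agents can distort the weights in the algorithm of Blondin and Hale. With priorities confined to a constant factor of $1/n$, the exponent of the worst loss is $\min\{n,m\sqrt{cn}\}$, up to a factor $\log^{5/2}n$. Keeping the announced priorities nearly equal therefore does not keep the actual weights nearly equal. Averaging the priorities no faster than the decisions reduces the loss that one agent can cause from stretched exponential to quasi-polynomial.

We have not determined the exact logarithmic factor, and our constants are not optimized. Theorem 1 also concerns time averages only. A bound of the same order at every large time would, by [4], give a corresponding bound on the consensus time.

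## REFERENCES

[1] M. J. Blondin and M. Hale, "An algorithm for multi-objective multi-agent optimization," arXiv:2003.01745, 2020.

[2] M. J. Blondin and M. Hale, "A decentralized multi-objective optimization algorithm," arXiv:2010.04781, 2020.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[4] A. Nedić and J. Liu, "Lyapunov approach to consensus problems," arXiv:1407.7585, 2014.

[5] R. Parasnis, M. Franceschetti, and B. Touri, "A Perron–Frobenius theorem for strongly aperiodic stochastic chains," arXiv:2204.00573, 2022.

[6] B. Charron-Bost, "Geometric bounds for convergence rates of averaging algorithms," arXiv:2007.04837, 2020.

[7] N. Moumeni, "Quantitative merging for time-inhomogeneous Markov chains in non-decreasing environments via functional inequalities," arXiv:2404.11432, 2024.

[8] L. Saloff-Coste and J. Zúñiga, "Merging and stability for time inhomogeneous finite Markov chains," arXiv:1004.2296, 2010.

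[9] A. Blanchet, J. Dolbeault, and M. Kowalczyk, "Stochastic Stokes' drift, homogenized functional inequalities, and large time behavior of Brownian ratchets," *SIAM J. Math. Anal.*, vol. 41, 2009.

[10] B. Perthame and P. E. Souganidis, "Asymmetric potentials and motor effect: a homogenization approach," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[11] S. Sundaram and B. Gharesifard, "Distributed optimization under adversarial nodes," arXiv:1606.08939, 2016.

[12] Z. Chen and Y. Wang, "Gradient manipulation in distributed stochastic gradient descent with strategic agents: Truthful incentives with convergence guarantees," arXiv:2603.27962, 2026.

[13] J. Moser, "A Harnack inequality for parabolic differential equations," *Comm. Pure Appl. Math.*, vol. 17, 1964.

[14] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

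[15] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, 2015.
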